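\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\oH}{\overline{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{On the Equivalence of Two Approaches to Problems\\ with State Constraints and on the Atoms of the Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal control problems with state constraints and the extended weak minimum, which allows shifts of the discontinuity points of the control. Gamkrelidze's approach replaces the state constraints by mixed constraints on their time derivatives. For any number of first order constraints and a regular trajectory with finitely many transversal or tangential junctions, we prove that local minimality in the two problems is equivalent, provided every multiplier of the second problem satisfies strict forms of the Legendre condition and of the sign conditions of Dubovitskii and Milyutin. No normality and no integral second order condition is assumed.

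We then answer a question of Dmitruk and Samylovskiy on the atoms of the measure. For a generic running cost, every normal extended weak minimum whose control has one-sided limits has a multiplier with an atom at each interior contact time where the control jumps. At regular contact times there are no other atoms. For a generic running cost, one regular constraint of order two or higher that is inactive at the endpoints, and a free right endpoint, such a control is continuous at all contact times.
\end{abstract}

\section{Introduction}

Optimality conditions for problems with state constraints exist in two classical forms. R.V.~Gamkrelidze \cite{Pont} took a trajectory with finitely many boundary arcs and differentiated the constraint along them. This leads to a problem with mixed control-state constraints. A.Ya.~Dubovitskii and A.A.~Milyutin \cite{DM65} made no assumption on the contact set, and their multiplier is a non-negative measure. A change of the adjoint variable takes the second form into the first \cite{HSV,AKP}. The opposite passage was made by A.V.~Dmitruk and I.A.~Samylovskiy \cite{DS} for an extended weak minimum with one boundary arc and transversal junctions. They wrote the stationarity conditions of Gamkrelidze's problem and then obtained the sign of the measure from a second group of variations.

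Two questions remain after that work. The first is whether the two \emph{problems}, and not only their stationarity conditions, are equivalent. Gamkrelidze's problem has far fewer competing trajectories, so a minimum in it need not be a minimum in the original problem. The known ways back go through second order sufficient conditions. These are available for continuous controls \cite{BH} and for problems affine in a scalar control \cite{ABG}. They require a coercive second variation and say nothing when it degenerates. For mixed constraints there is also a quadratic theory of discontinuous controls \cite{OM}.

The second question concerns the atoms of the measure. Under the maximum principle, a transversal junction carries no atom \cite{M77,HSV,ABG}. That argument fails for the extended weak minimum. Paper \cite{DS} gives a class of problems without atoms and a stationary trajectory with atoms, and states the general question as open. It also proposes to study constraints of higher order when the trajectory lands with a nonzero derivative of that order.

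We answer the first question in Theorem~\ref{equiv}. Take a regular trajectory with finitely many transversal or tangential junctions with first order constraints. Suppose that every nonzero multiplier of Gamkrelidze's problem has a positive density, has positive atoms at the contact times where the control jumps, and satisfies the strengthened Legendre condition where the mixed constraints are imposed. Then local minimality in the two problems is equivalent. The multipliers may be non-unique or abnormal, and the minimum may be degenerate or non-isolated.

The answer to the second question is opposite to the one for the maximum principle. For a generic running cost, at every normal extended weak minimum whose control has one-sided limits, some multiplier has an atom at \emph{each} interior contact time where the control jumps (Theorem~\ref{atoms}). Here the contact set, the number of jumps and the orders of the constraints are arbitrary, and no Legendre condition is assumed. Minima with atoms exist for an open set of running costs.

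Together the two theorems give, for a generic running cost, a necessary and sufficient condition for minimality of regular trajectories with transversal junctions (Theorem~\ref{crit}). It needs two further assumptions, which hold automatically for a scalar control, one constraint and a free right endpoint. Finally, Theorem~\ref{higher} shows that, for one regular constraint and a free right endpoint, the higher order landing proposed in \cite{DS} generically does not occur at a minimum. Throughout, the running cost is generic among all smooth functions of time, state and control. The generic statements therefore do not apply within special classes, such as control-affine problems.

Both main results have finite-dimensional prototypes: minimization over an identifiable set \cite{DL14} and generic strict complementarity \cite{SR,DL11}. The idea of treating the reduced problem first and the remaining variations afterwards is taken from \cite{DS}.

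\section{Problem Statement}

On a fixed interval $[0,T]$ we consider
\[
\textbf{Problem A:}\qquad
\begin{cases}
J(y(0),y(T))\to\min,\qquad K(y(0),y(T))=0,\\
\dot y=f(y,u),\qquad \varphi(u)\le0,\\
\Phi_j(y)\ge0,\quad j=1,\dots,k.
\end{cases}
\]
The state $y\in\R^n$ is absolutely continuous, and the control $u\in\R^d$ is measurable and bounded. All data are of class $C^\infty$ on the whole space. The vector constraints $K$ and $\varphi$ may be absent. At every point of $U=\{\varphi\le0\}$ the gradients of the active components of $\varphi$ are assumed positively independent, and $N_U(u)$ is the cone they generate. The right endpoint is called \emph{free} if $K$ is absent, or depends only on $y(0)$ and has a surjective derivative.

Put $g_j(y,u)=\Phi_j'(y)f(y,u)$. For an admissible process $w^0=(y^0,u^0)$ put
\[
g_j^0(t)=g_j(y^0(t),u^0(t)),\qquad Z_j=\{t:\Phi_j(y^0(t))=0\}.
\]
A control is \emph{regulated} if it has one-sided limits everywhere. A point of $(0,T)$ where these limits differ is a \emph{jump time}.

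Problem A$_L$ is problem A with the cost $J_L=J+\int_0^TL(t,y,u)\,dt$. We regard it as a problem of type A by adding two state variables with zero initial values: the time $\theta$ and the integral of $L$.

\section{The Type of Minimum}

Let $\rho(t)$ be measurable, bounded and bounded away from zero, with $\rho>0$ and $\int_0^T\rho\,dt=T$. After the time change $\theta(t)=\int_0^t\rho$, a process becomes a triple $w=(y,u,\rho)$ with
\begin{equation}\label{rep}
\dot y=\rho f(y,u),\qquad \int_0^T\rho\,dt=T.
\end{equation}
We call this triple a \emph{representation} of the process. The reference process $w^0$ is represented with $\rho=1$.

\begin{definition}[\cite{DO,DS}]
An admissible process $w^0$ gives an \emph{extended weak minimum} if $J(w)\ge J(w^0)$ for all representations of admissible processes with $\|y-y^0\|_\infty+\|u-u^0\|_\infty+\|\rho-1\|_\infty$ small enough.
\end{definition}

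A strong minimum, that is, a local one with respect to $\|y-y^0\|_\infty$, is an extended weak minimum.

A \emph{multiplier of problem A} consists of a number $\alpha\ge0$, a row vector $\beta$, a number $c$, measures $\mu_j\ge0$ supported on $Z_j$, and a row function $\psi$ of bounded variation. With $l=\alpha J+\beta K$, it must satisfy along $w^0$
\begin{gather}
-d\psi=\psi f_y\,dt+\sum_j\Phi_j'\,d\mu_j,\qquad \psi(0-)=l_{y(0)},\quad \psi(T+)=-l_{y(T)},\label{adj}\\
\psi f_u\in N_U(u^0),\qquad \psi f=c\quad\text{a.e.}\label{stat}
\end{gather}
It is \emph{nontrivial} if $(\alpha,\beta,\mu)\ne0$. The process is \emph{normal} if $\alpha>0$ for every nontrivial multiplier. We write $H=\psi f$, and $\delta_\tau$ is the unit mass at $\tau$.

We use the maximum principle \cite{DM65}, \cite[Ch.~9]{Vinter} in the following form.

\begin{lemma}\label{DM}
Let $\Gamma(y)$ and $M(y,u)$ be smooth, let $\tau\in(0,T)$, and let $\Delta$ be an interval. Suppose that $w^0$ minimizes
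$J+\Gamma(y(\tau))+\int_\Delta\rho M\,dt$
among uniformly close admissible representations. Then there is a nontrivial collection as above, with the same endpoint conditions, for which
\[
-d\psi=(\psi f_y-\alpha1_\Delta M_y)\,dt+\sum_j\Phi_j'\,d\mu_j-\alpha\Gamma'\delta_\tau,
\]
and for almost all $t$ the function $u\mapsto\psi f(y^0,u)-\alpha1_\Delta M(y^0,u)$ has at $u^0(t)$ a local maximum over $U$ equal to $c$.
\end{lemma}

\begin{proof}
Restrict $(u,\rho)$ to a small closed ball about $(u^0(t),1)$. Then $w^0$ is a strong minimum. Write $\Gamma(y(\tau))=\Gamma(y(0))+\int_0^\tau\rho\Gamma'f\,dt$, apply the maximum principle, and subtract $\alpha\Gamma'(y^0(t))$ from the adjoint variable on $[0,\tau)$. The number $c$ is the multiplier of the integral constraint in \eqref{rep}. The value of the maximum follows from stationarity in $\rho$.
\end{proof}

\section{The Reference Trajectory}\label{ref}

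In Secs.~\ref{ref}--\ref{final} the control $u^0$ is piecewise continuous. Each $Z_j$ is a finite union of disjoint closed intervals lying in $(0,T)$. We call them \emph{components}; a component may be a single point. The entry point $a$ of a component $Z=[a,b]$ of $Z_j$ is assumed to be of one of two types:
\begin{itemize}
\item \emph{transversal}: $g_j^0(a-)<0$;
\item \emph{tangential}: $a<b$, the control is continuous at $a$, $g_j^0<0$ on an interval immediately to the left of $a$, and $a$ is not an end of any other component of any constraint.
\end{itemize}
The same is assumed at the exit point $b$, with the sides and signs reversed. A transversal junction is necessarily a jump time.

Around each tangential junction we fix a small closed interval, its \emph{zone}. The zones are disjoint and contain no jump times and no other junctions, and $g_j^0$ has the stated sign on the part of the zone outside $Z$. Let $D_Z$ be the union of $Z$ and the zones of its ends. Let $D$ be the union of all $D_Z$ of positive length. The jump times and the ends of the zones cut $D$ into closed intervals, called \emph{cells}. At the ends of a cell, functions take their limit values from inside the cell.

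For a cell, let $I$ be the set of those $j$ for which the cell lies in $D_Z$ for a component $Z$ of $Z_j$. We assume \emph{regularity}: on every cell, $\varphi(u^0)<0$ and the gradients $g_{ju}(y^0,u^0)$, $j\in I$, are linearly independent.

Finally, we choose a point $\tau_Z$ in each component $Z$. If $Z$ has positive length, $\tau_Z$ is not a jump time and lies outside all zones.

\section{Passage to a Problem without State Constraints}

\emph{Problem B} is to minimize $J$ subject to \eqref{rep}, $K=0$, $\varphi(u)\le0$ and, for each component $Z$ of each $Z_j$,
\begin{gather}
\Phi_j(y(\tau_Z))=0,\label{anchor}\\
g_j(y,u)\ \begin{cases}\le0&\text{a.e. on the entry zone of }Z,\\ \ge0&\text{a.e. on the exit zone of }Z,\\ =0&\text{a.e. on the rest of }D_Z.\end{cases}\label{mixed}
\end{gather}
A \emph{weak minimum} in B is a local minimum for the uniform norm of $(y,u,\rho)$. For one arc with transversal junctions this is, up to a scaling of time, the problem B of \cite{DS} with the level of the arc fixed at zero.

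\begin{lemma}\label{easy}
An extended weak minimum $w^0$ in problem A is a weak minimum in problem B.
\end{lemma}

\begin{proof}
We argue as in \cite{DS}. Let $w$ be admissible in B and close to $w^0$. By \eqref{anchor} and \eqref{mixed}, $\Phi_j(y)\ge0$ on $D_Z$, and $\Phi_j(y)=0$ at the transversal ends of $Z$. On a fixed outer neighborhood of such an end, $g_j(y,u)$ has the sign of $g_j^0$, so $\Phi_j(y)\ge0$ there. Elsewhere $\Phi_j(y^0)$ has a positive lower bound. Hence $w$ is admissible in A.
\end{proof}

\section{Stationarity Conditions for Problem B}

We first remove the state from \eqref{mixed}. On a cell put $G=(g_j)_{j\in I}$ and $A(t)=G_u(y^0(t),u^0(t))$. Let $A^+=A^\top(AA^\top)^{-1}$, and introduce the new control
\[
v=(\mathrm{Id}-A^+A)(u-u^0(t))+A^+G(y,u).
\]
Along $w^0$ we have $v_u=\mathrm{Id}$. So near $w^0$ we can write $u=\Psi(t,y,v)$, where $\Psi$ and its derivatives in $(y,v)$ are continuous on each cell. Since $G(y,u)=A(t)v$, the constraints \eqref{mixed} become linear constraints on $v$. Outside $D$ we put $v=u$.

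Call $w$ \emph{preadmissible} if it satisfies $\dot y=\rho f$, $\varphi(u)\le0$ and \eqref{mixed}. Collect the cost and the remaining constraints in the map
\[
F(w)=\Big(J,\ K,\ \int_0^T\rho\,dt-T,\ \big(-\Phi_j(y(\tau_Z))\big)_Z\Big).
\]
Near $w^0$ it is a $C^1$ function of $(y(0),v,\rho)\in\R^n\times L_\infty\times L_\infty$. Let $\mathcal V$ be the convex cone of directions $(\bar y(0),\bar v,\bar\rho)$ with the following property: $\bar v$ is piecewise continuous, satisfies the equality constraints on $v$, and points strictly inward for all active inequality constraints on the control, including at one-sided limits. This cone is nonempty by the independence assumptions. The \emph{multipliers of problem B} form the closed convex cone
\begin{equation}\label{Lambda}
\Lambda=\{\lambda=(\alpha,\beta,c,(\nu_Z)):\ \alpha\ge0,\ \ \lambda F'(w^0)\bar w\ge0\ \text{ for all }\bar w\in\mathcal V\}.
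\end{equation}
By the Lagrange principle, $\Lambda\ne\{0\}$ at a weak minimum.

The usual integration by parts puts \eqref{Lambda} into Gamkrelidze's form. Set $\oH=pf-\sum_jm_jg_j$. A vector $\lambda$ with $\alpha\ge0$ belongs to $\Lambda$ if and only if there are functions $p$, $m_j$ such that
\begin{gather}
-dp=\oH_y\,dt+\sum_Z\nu_Z\Phi_j'\,\delta_{\tau_Z},\qquad p(0)=l_{y(0)},\quad p(T)=-l_{y(T)},\label{adjB}\\
\oH_u\in N_U(u^0),\qquad \oH=c,\qquad m_jg_j^0=0.\label{statB}
\end{gather}
Here $m_j=0$ outside the sets $D_Z$ of the $j$th constraint, $m_j\ge0$ on its entry zones, and $m_j\le0$ on its exit zones. In sums over $Z$, the index $j$ is that of the constraint to which $Z$ belongs.

On a cell, \eqref{statB} gives $m=pf_uA^+$. Thus \eqref{adjB} is a linear equation for $p$. For an arbitrary vector $\lambda$ we denote by $p_\lambda$ its solution with $p(0)=l_{y(0)}$. This solution is linear in $\lambda$.

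Define the covector and the signed measures
\begin{equation}\label{mu}
\psi=p-\sum_jm_j\Phi_j',\qquad \mu_j=dm_j+\sum_{Z\subset Z_j}\nu_Z\delta_{\tau_Z},
\end{equation}
where the last sum is over the components of $Z_j$. They satisfy \eqref{adj} and \eqref{stat}. Conversely, a nontrivial multiplier of A gives a nonzero element of $\Lambda$. To see this, for $Z=[a,b]$ put $\nu_Z=\mu_j(Z)$, $m_j(t)=\mu_j([a,t])$ on $[a,\tau_Z)$, and $m_j(t)=-\mu_j((t,b])$ on $[\tau_Z,b]$.

\begin{definition}
A multiplier $\lambda\in\Lambda$ is \emph{strict} if
\begin{itemize}
\item[(a)] $H_{uu}=\psi f_{uu}$ is negative definite on every cell;
\item[(b)] for some $\kappa>0$, $\mu_j\ge\kappa\,dt$ on $Z_j$ for all $j$;
\item[(c)] $\mu_j(\{\tau\})>0$ for all $j$ and all jump times $\tau\in Z_j$.
\end{itemize}
\end{definition}

By Lemma~\ref{DM}, at an extended weak minimum some nonzero multiplier satisfies the non-strict versions of (a)--(c).

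\begin{remark}\label{unique}
Let $k=1$, let the right endpoint be free, and let all junctions be transversal. Then $\lambda\in\Lambda$ is determined by $\alpha$. Indeed, the difference of two multipliers with the same $\alpha$ has $\psi(T)=0$ and $c=0$. We follow it backward in time. Outside $D$ the linear equation \eqref{adj} keeps $\psi=0$. The same holds on a cell, because $p=m\Phi'$ with constant $m$ solves \eqref{adjB} between the points $\tau_Z$, and the jump of $p$ at $\tau_Z$ only changes this constant. At a jump time $\tau\in Z_1$ we get $\psi(\tau-)=\kappa\Phi'$. If a cell lies to the left of $\tau$, then $\psi f_u=0$ gives $\kappa=0$. Otherwise $\psi f=0$ and transversality give $\kappa=0$. Thus $\psi=0$, and then $\mu=0$ and $\beta=0$.
\end{remark}

\section{Replacement of a Competing Process}

In this section we assume that there is at least one component, that $\Lambda\ne\{0\}$, and that all nonzero multipliers are strict. Since $\nu_Z=\mu_j(Z)>0$ for these multipliers, the convex set
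\[
\Lambda_1=\Big\{\lambda\in\Lambda:\ \sum_Z\nu_Z=1\Big\}
\]
is compact and generates $\Lambda$. All constants below are uniform on $\Lambda_1$.

Take $\lambda^0\in\Lambda_1$ with its functions $p^0,m^0$. For $t$ in a cell and $(y,p)$ near $(y^0(t),p^0(t))$, consider the finite-dimensional problem
\begin{equation}\label{point}
pf(y,u)\to\max\quad\text{subject to \eqref{mixed} and }|v-v^0(t)|\le\e_0.
\end{equation}
Linear independence and (a) imply that the Karush--Kuhn--Tucker system for \eqref{mixed} has a unique solution $(\hat u,\hat m)$ near $(u^0(t),m^0(t))$, which is Lipschitz in $(y,p)$ \cite{Rob}. We fix $\e_0$ so small that $\oH_{uu}$ is uniformly negative definite on a convex neighborhood containing all the values of $(y,u)$ used below, for $(p,m)$ near $(p^0,m^0)$. For any $u$ admissible in \eqref{point},
\[
pf(y,u)\le\oH(y,u,p,\hat m)\le\oH(y,\hat u,p,\hat m)=pf(y,\hat u),
\]
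and the second inequality is strict if $u\ne\hat u$. So $\hat u$ is the only solution of \eqref{point}.

\begin{lemma}\label{sign}
There is $\e_1>0$ with the following property. Let $\dot y=\rho f(y,u)$ and
\begin{equation}\label{pert}
-dp=(\rho\oH_y+e)\,dt+\sum_Z\nu_Z\Phi_j'(y)\,\delta_{\tau_Z},
\end{equation}
where $(u,m)=(\hat u,\hat m)(t,y,p)$ on $D$ and $m=0$ outside $D$. Suppose that $y-y^0$, $p-p^0$, $\rho-1$, $\nu-\nu^0$ and $e$ are uniformly smaller than $\e_1$. Then the measures \eqref{mu} are non-negative.
\end{lemma}

\begin{proof}
The function $m$ is Lipschitz away from the ends of the cells and the points $\tau_Z$. We examine these points first.

At a jump time $\tau\in Z_j$, the atom of $\mu_j$ is close to the reference atom, so it is positive by (c). At a point $\tau_Z$ that is not a jump time, $p$ changes by $-\nu_Z\Phi_j'(y)$. This leaves $\hat u$ unchanged and changes only $\hat m_j$, by $-\nu_Z$. So no atom appears. At the outer end of a zone, its inequality constraint is inactive. At the inner end, its multiplier is nonzero by (b). In both cases $m$ is continuous.

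It remains to check the densities. For an index set $S$, let $(u^S,m^S)(y,p)$ be the smooth local solution of
\[
g_j=0\ \ (j\in S),\qquad pf_u=\sum_{j\in S}m_jg_{ju}.
\]
Consider the set of times at which exactly the constraints of $S$ hold with equality in \eqref{mixed}. Almost everywhere on it, $\dot m_j=0$ for $j\notin S$, and
\[
\dot m_j=\rho\,d_j^S(y,p)+O(|e|)\qquad(j\in S).
\]
Here $d_j^S$ is the derivative of $m_j^S$ along the field $(f,-\oH_y)$ evaluated at $(u^S,m^S)$. It is a continuous function.

On an interval where $S$ is the active set of the reference process, $d_j^S(y^0,p^0)$ is the reference density. By (b) it is positive up to the ends of the interval. Away from the tangential junctions, each inequality in \eqref{mixed} is, along $w^0$, either inactive or has a nonzero multiplier. So there $S$ is the reference active set when $\e_1$ is small. Near a tangential junction, $S$ is one of the two reference active sets adjacent to it. Hence $\dot m_j>0$ for $j\in S$ if $\e_1$ is small.
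\end{proof}

For a function $\xi$ put $\|\xi\|^2=|\xi(0)|^2+\int_0^T|\xi|^2dt$.

\begin{lemma}\label{incr}
There are $c_0,C>0$ with the following property. Let $\wt w=(\wt y,\wt u,\rho)$, $p$, $m$ be as in Lemma~\ref{sign}. Let $\lambda$ lie within distance $1$ of $\Lambda_1$, and let $p(0)=l_{y(0)}+e_0$ and $p(T)=-l_{y(T)}$ at the endpoints of $\wt y$. Let $w=(y,u,\rho)$ satisfy $\dot y=\rho f(y,u)$, lie in the neighborhood of $w^0$ fixed above, and have $u=\wt u$ outside $D$. Then, with $\xi=y-\wt y$,
\begin{multline}\label{ineq}
\lambda F(w)+\int_0^T\rho\sum_jm_jg_j(y,u)\,dt-\lambda F(\wt w)\\
\ge-e_0\xi(0)+\int_0^Te\xi\,dt+c_0\int_0^T|u-\wt u|^2dt-C\|\xi\|^2.
\end{multline}
\end{lemma}

\begin{proof}
Integrate $d(p\xi)$, using \eqref{pert} and $m_jg_j(\wt y,\wt u)=0$. The left side of \eqref{ineq} becomes
\[
-e_0\xi(0)+\int_0^Te\xi\,dt-\int_0^T\rho\big[\oH(y,u)-\oH(\wt y,\wt u)-\oH_y(\wt y,\wt u)\xi\big]dt+O(\|\xi\|_\infty^2).
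\]
On $D$ we have $\oH_u(\wt y,\wt u)=0$, and $\oH$ is strongly concave in $u$. So the bracket is at most $-c_1|u-\wt u|^2+C_1|\xi|^2$ with $c_1>0$. The same bound holds outside $D$, where $u=\wt u$.

Finally, $\frac d{dt}|\xi|^2\le C_2|\xi|(|\xi|+|u-\wt u|)$. Hence, for every $\eta>0$,
\[
\|\xi\|_\infty^2\le\eta\int_0^T|u-\wt u|^2dt+C_\eta\|\xi\|^2.
\]
A small enough $\eta$ gives \eqref{ineq}.
\end{proof}

Now we replace a competing process of A by a preadmissible process of B. The replacement may violate the remaining constraints, but only in a direction on which all multipliers are negative.

\begin{lemma}\label{replace}
There is $\e>0$ with the following property. Let $w_n=(y_n,u_n,\rho_n)$ be admissible in A and converge uniformly to $w^0$. Then, along a subsequence, there are preadmissible processes $\wt w_n$ converging uniformly to $w^0$ such that
\[
E_n:=F(\wt w_n)-(J(w_n),0,0,0)\quad\text{satisfies}\quad \lambda E_n\le-\e|E_n|\quad\text{for all }\lambda\in\Lambda_1.
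\]
\end{lemma}

\begin{proof}
Fix $N>C$. Let $P$ be a convex polytope that contains the closed $\e$-neighborhood of $\Lambda_1$ and lies in its $2\e$-neighborhood. Take $\e<1/2$ so small that $|\lambda-\lambda^0|\le2\e$ implies $\|p_\lambda-p_{\lambda^0}\|_\infty+|\nu-\nu^0|<\e_1/2$. Put $F_n=(J(w_n),0,0,0)$, so that $F_n\to F(w^0)$.

\emph{First stage.} We minimize
\[
\Theta_n(w)=\max_{\lambda\in P}\lambda(F(w)-F_n)+N\|y-y_n\|^2
\]
over the following processes. The initial state is free, $\rho=\rho_n$, $u=u_n$ outside $D$, and $\|y-y^0\|_\infty\le\e_0$. On $D$ the control is relaxed: at each time it is a probability measure on the compact set of values of $v$ allowed in \eqref{point}. The choice $y(0)=y^0(0)$ and $v=v^0$ on $D$ gives $\Theta_n=o(1)$. A minimizer $\wt w_n$ exists by compactness of relaxed trajectories \cite{Warga}.

Apply the calculation of Lemma~\ref{incr} with $w^0$ as the base process, a fixed $\lambda^0\in\Lambda_1$, $e=e_0=0$, and $\wt w_n$ as the second process. The calculation remains valid after averaging over a relaxed control. Replacing $1$ by $\rho_n$, and $u^0$ by $u_n$ outside $D$, contributes $o(1)$. The terms $m_j^0g_j$ are non-positive along $\wt w_n$ by \eqref{mixed}. We obtain
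\[
o(1)\ge\Theta_n(\wt w_n)\ge c_0\int_D\langle|u-u^0|^2\rangle\,dt+(N-C)\|\wt y_n-y^0\|^2-o(1),
\]
where $\langle\cdot\rangle$ is the average over the relaxed control. So the controls converge to $u^0$ in mean square. The trajectories are equi-Lipschitz, hence $\wt y_n\to y^0$ uniformly. In particular, the bound $\|y-y^0\|_\infty\le\e_0$ is inactive for large $n$.

The auxiliary problem has no endpoint constraints, and its cost is a maximum of finitely many smooth functionals. The intermediate points $\tau_Z$ are handled as in Lemma~\ref{DM}. The maximum principle for relaxed controls \cite{Warga} gives a vector $\lambda_n\in P$ at which the maximum in $\Theta_n(\wt w_n)$ is attained, and an adjoint function $p_n$. The relaxed control is concentrated on the solutions of \eqref{point}. The quadratic term contributes
\[
e=2N(y_n-\wt y_n)^\top,\qquad e_0=-2N(y_n(0)-\wt y_n(0))^\top
\]
to the adjoint equation and to its initial condition. Both tend uniformly to zero.

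Written in the variable $v$, the adjoint equation is linear, and its coefficients converge in $L_1$ to those along $w^0$. Therefore $p_n-p_{\lambda_n}\to0$ uniformly. By the choice of $\e$, for large $n$ problem \eqref{point} has the single solution $\hat u(t,\wt y_n,p_n)$. Thus $\wt w_n$ is an ordinary preadmissible process, and it satisfies \eqref{pert}. By Lemma~\ref{sign} its measures $\mu_{nj}$ are non-negative.

Pass to a subsequence on which $\lambda_n$ converges. Then $\wt u_n=\hat u(t,\wt y_n,p_n)$ converges uniformly on $D$. Its limit is $u^0$ by the mean square convergence.

\emph{Second stage.} We compare $\wt w_n$ with $w_n$, which need not satisfy \eqref{mixed}. In \eqref{ineq} the terms with $e$ and $e_0$ add up to $2N\|y_n-\wt y_n\|^2$, so the right side is non-negative. Since $\rho_ng_j(y_n,u_n)=\frac d{dt}\Phi_j(y_n)$, integration by parts gives
\begin{align*}
\lambda_nF(\wt w_n)&\le\lambda_nF(w_n)+\int_0^T\rho_n\sum_jm_{nj}\,g_j(y_n,u_n)\,dt\\
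&=\alpha_nJ(w_n)-\sum_j\int\Phi_j(y_n)\,d\mu_{nj}\ \le\ \lambda_nF_n.
\end{align*}
By the choice of $\lambda_n$, it follows that $\lambda E_n\le0$ for all $\lambda\in P$. Since $P$ contains the $\e$-neighborhood of $\Lambda_1$, the lemma follows.
\end{proof}

\section{The Equivalence of Problems A and B}\label{final}

\begin{theorem}\label{equiv}
Let $w^0$ satisfy the assumptions of Sec.~\ref{ref}, and let every nonzero multiplier of problem B be strict. Then $w^0$ gives an extended weak minimum in problem A if and only if it gives a weak minimum in problem B.
\end{theorem}

\begin{proof}
One implication is Lemma~\ref{easy}. Let $w^0$ be a weak minimum in B, so that $\Lambda\ne\{0\}$. If there are no components, the two problems coincide near $w^0$. Otherwise, suppose that there are $w_n\to w^0$, admissible in A, with $J(w_n)<J(w^0)$. Take $\wt w_n$ and $E_n\to0$ from Lemma~\ref{replace}.

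If $E_n=0$, then $\wt w_n$ is admissible in B and has cost $J(w_n)$. This is impossible for large $n$. So we may assume that $E_n/|E_n|\to E$, where $\lambda E<0$ for all $\lambda\in\Lambda\setminus\{0\}$.

Let $\mathbf e=(1,0,0,0)$ and $\mathcal C=F'(w^0)\mathcal V+\R_+\mathbf e$. By \eqref{Lambda}, the dual of the convex cone $\mathcal C$ is $\Lambda$. By the separation theorem, $-E$ is an interior point of $\mathcal C$. Choose a full-dimensional simplex with $-E$ in its interior and with vertices $F'(w^0)\bar w_i+s_i\mathbf e$, where $\bar w_i\in\mathcal V$ and $s_i\ge0$. For barycentric coordinates $\vartheta$ put, in the variables $(y(0),v,\rho)$,
\[
w_n(\vartheta)=\wt w_n+|E_n|\sum_i\vartheta_i\bar w_i.
\]
The directions $\bar w_i$ point strictly inward and $\wt w_n\to w^0$ uniformly. So these processes are preadmissible for large $n$. Since $F$ is $C^1$, the continuous maps
\[
\vartheta\ \mapsto\ \frac{F(w_n(\vartheta))-F(\wt w_n)}{|E_n|}+\sum_i\vartheta_is_i\,\mathbf e
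\]
converge uniformly to the affine parametrization of the simplex. By Brouwer's theorem, for large $n$ the $n$th map takes the value $-E_n/|E_n|$ at some $\vartheta$. There,
\[
F(w_n(\vartheta))=(J(w_n)-s,0,0,0)\quad\text{with }s\ge0.
\]
These processes are admissible in B, converge to $w^0$, and have cost less than $J(w^0)$. This is a contradiction.
\end{proof}

\begin{remark}
Under the assumptions of the theorem, any necessary or sufficient condition for a weak minimum in B, of any order, is such a condition for A. No Legendre condition is required outside $D$.
\end{remark}

\section{Generic Running Costs}

We now drop the assumptions of Sec.~\ref{ref}. The data of problem A are fixed, and the running cost $L$ varies in the Fr\'echet space $\mathcal L=C^\infty(\R^{1+n+d})$.

Call a subset of $\mathcal L$ \emph{generic} if its complement is both meagre and shy, that is, null in the sense of \cite{HSY}. Generic sets are dense, and countable intersections of them are generic. We use the following fact. If a Borel set meets every line parallel to a fixed nonzero vector in a finite set, then it is meagre (by the Kuratowski--Ulam theorem \cite[8.41]{Kech}) and shy \cite{HSY}.

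We first choose countably many neighborhoods. Let $\omega:[0,T]\to\R^{n+d}$ be a step function with rational values and with jumps in $T\mathbb Q$. Let $r\in(0,1/2)$ be rational. Denote by $W(\omega,r)$ the set of admissible processes having a representation with $\|\rho-1\|_\infty<r$ and $\|(y,u)-\omega\|_\infty<r$. These sets do not depend on $L$.

\begin{lemma}\label{base}
Let $w^0$ be an extended weak minimum in A$_L$ with a regulated control. Then $w^0$ minimizes $J_L$ over some $W(\omega,r)$ that contains all admissible processes with representations close enough to $w^0$.
\end{lemma}

\begin{proof}
The pair $(y^0,u^0)$ is a uniform limit of step functions with rational values. A piecewise linear time change with slopes close to $1$ moves their jumps into $T\mathbb Q$. Hence for each $r$ there is $\omega$ with $w^0\in W(\omega,r)$. By composing time changes, every element of this set gets a representation with $\|\rho-1\|_\infty<4r$ and $\|(y,u)-(y^0,u^0)\|_\infty<2r$. So $w^0$ is a minimizer over it for small $r$. The last assertion holds because the inequalities defining $W(\omega,r)$ are strict.
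\end{proof}

Next we choose countably many perturbations. Fix a countable family of smooth functions $\chi(t,u)$ with this property: for any two disjoint compact sets, some $\chi$ equals $1$ near the first and $0$ near the second. Let $\mathcal P\subset\mathcal L$ consist of all functions
\begin{equation}\label{family}
\chi(t,u)\big(\Gamma(y)+t\,\Gamma'(y)f(y,u)\big)\qquad\text{and}\qquad\chi(t,u)\big(\Phi_j(y)+g_j(y,u)^2\big),
\end{equation}
where $\Gamma$ is one of the functions $\Phi_j(y)$, $g_j(y,0)$. For $Q\in\mathcal P$ put $\Pi_Q(w)=\int_0^TQ\,dt$ along the process $w$.

\begin{lemma}\label{generic}
There is a generic set $\mathcal G\subset\mathcal L$ with the following property. Let $L\in\mathcal G$, let $w^0$ be an extended weak minimum in A$_L$ with a regulated control, and let $Q\in\mathcal P$ satisfy $\Pi_Q(w^0)=0$. Then, for some $\e>0$, $w^0$ is an extended weak minimum in both problems A$_{L\pm\e Q}$.
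\end{lemma}

\begin{proof}
Fix $W=W(\omega,r)$ and $Q\ne0$ such that $W_0=\{w\in W:\Pi_Q(w)=0\}$ is nonempty. Put
\[
V(L)=\inf_WJ_L,\qquad V_0(L)=\inf_{W_0}J_L.
\]
The processes of $W$ are uniformly bounded, so both functions are finite and continuous on $\mathcal L$. Hence the set $S=\{V=V_0\}$ is closed.

On each line parallel to $Q$, the function $V_0$ is constant, $V$ is concave, and $V\le V_0$. So $S$ meets the line in an interval, possibly empty. Therefore the Borel set
\[
S\setminus\bigcup_{i\ge1}\{L:\ L+Q/i\in S,\ \ L-Q/i\in S\}
\]
meets each such line in at most two points. Let $\mathcal G$ be the complement of the union of these sets over all pairs $(W,Q)$. It is generic.

Now let $L$, $w^0$, $Q$ be as in the statement; the case $Q=0$ is trivial. Take $W$ from Lemma~\ref{base}. Since $w^0\in W_0$, we have $L\in S$. Since $L\in\mathcal G$, also $L\pm\e Q\in S$ for some $\e>0$. Then
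\[
V(L\pm\e Q)=V_0(L)=J_L(w^0)=J_{L\pm\e Q}(w^0).
\]
So $w^0$ minimizes both perturbed costs over $W$.
\end{proof}

The reason for choosing \eqref{family} is that, near a process with a jump, an integral functional can read off the state at the jump.

\begin{lemma}\label{read}
Let $L\in\mathcal G$, and let $w^0$ be an extended weak minimum in A$_L$ with a regulated control. Let $\tau$ be a jump time, and let $\Gamma$ be one of the functions $\Phi_j(y)$, $g_j(y,0)$, with $\Gamma(y^0(\tau))=0$. Then, for some $\e>0$, $w^0$ minimizes both functionals
\[
J_L\pm\e\,\theta(\tau)\,\Gamma(y(\tau))
\]
among uniformly close admissible representations.
\end{lemma}

\begin{proof}
The closures of the graphs of $u^0$ over $[0,\tau)$ and over $(\tau,T]$ are disjoint compact sets, since $u^0(\tau-)\ne u^0(\tau+)$. Take $\chi$ equal to $1$ near the first and $0$ near the second. For a representation close to $w^0$, $\chi(\theta(t),u(t))$ equals $1$ for almost all $t<\tau$ and $0$ for almost all $t>\tau$. For the first function $Q$ in \eqref{family} this gives
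\[
\Pi_Q(w)=\int_0^\tau\frac d{dt}\big(\theta\,\Gamma(y)\big)\,dt=\theta(\tau)\,\Gamma(y(\tau)).
\]
In particular $\Pi_Q(w^0)=0$, and Lemma~\ref{generic} applies.
\end{proof}

\section{On the Atoms of the Measure}

\subsection{Atoms and Jumps of the Control}

\begin{theorem}\label{atoms}
Let $L\in\mathcal G$, and let $w^0$ be a normal extended weak minimum in problem A$_L$ with a regulated control.
\begin{itemize}
\item[(i)] There is a multiplier with $\alpha=1$ such that $\mu_j(\{\tau\})>0$ for every $j$ and every jump time $\tau\in Z_j$.
\item[(ii)] Let $u^0$ be continuous at $\tau\in(0,T)$. Suppose that the gradients $g_{ju}$ with $\tau\in Z_j$ and the active gradients of $\varphi$ are jointly linearly independent there. Then no multiplier has an atom at $\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $j$ and a jump time $\tau\in Z_j$. By Lemma~\ref{read}, $w^0$ minimizes $J_L-\e\theta(\tau)\Phi_j(y(\tau))$ locally. Apply Lemma~\ref{DM}. Since $\Phi_j(y^0(\tau))=0$, the extra term in the adjoint equation is $\alpha\e\tau\,\Phi_j'\delta_\tau$. Adding $\alpha\e\tau\delta_\tau$ to $\mu_j$, we get a nontrivial multiplier of A$_L$. By normality $\alpha>0$, so its $j$th measure has an atom at $\tau$.

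There are at most countably many pairs $(j,\tau)$. Add the corresponding multipliers with positive weights that make the series converge in norm, and divide by the resulting $\alpha$. If there are no such pairs, take any nontrivial multiplier and divide by its $\alpha$.

(ii) This part is classical and does not use genericity. The graph of $N_U$ is closed by positive independence. So both vectors $\psi(\tau\pm)f_u$ lie in $N_U(u^0(\tau))$. Their difference $\sum_j\mu_j(\{\tau\})g_{ju}$ is then a linear combination of the active gradients of $\varphi$. By independence, all the atoms vanish.
\end{proof}

\begin{corollary}
Let $L\in\mathcal G$, and let $w^0$ be a normal strong minimum in A$_L$ with a regulated control and a unique multiplier with $\alpha=1$. Then $g_j^0(\tau-)=g_j^0(\tau+)=0$ for all $\tau\in Z_j\cap(0,T)$. In particular, $w^0$ has no transversal junctions.
\end{corollary}

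\begin{proof}
At such a time $g_j^0(\tau-)\le0\le g_j^0(\tau+)$. This settles the case where $u^0$ is continuous at $\tau$. At a jump time put $\kappa_j=\mu_j(\{\tau\})$, which is positive for all active $j$ by Theorem~\ref{atoms}. The unique multiplier satisfies the maximum principle, so $\psi(\tau\pm)f(y^0(\tau),u)\le c$ for all $u\in U$. Since $\psi(\tau-)=\psi(\tau+)+\sum_j\kappa_j\Phi_j'$, we get
\[
c\ge\psi(\tau-)f(y^0(\tau),u^0(\tau+))=c+\sum_j\kappa_jg_j^0(\tau+).
\]
Hence $g_j^0(\tau+)=0$ for all active $j$. Exchanging the two sides gives $g_j^0(\tau-)=0$.
\end{proof}

\subsection{A Criterion of Minimality for Transversal Junctions}

\begin{theorem}\label{crit}
Let $L\in\mathcal G$. Let an admissible process $w^0$ of A$_L$ satisfy the assumptions of Sec.~\ref{ref}, with all junctions transversal. Suppose that $\Lambda$ is the ray of a multiplier $\lambda$ with $\alpha=1$. Suppose also that on each cell the restriction of $H_{uu}$ to $\bigcap_{j\in I}\ker g_{ju}$ is nondegenerate. Then $w^0$ gives an extended weak minimum if and only if it gives a weak minimum in problem B and $\lambda$ is strict.
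\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{equiv}. Let $w^0$ be an extended weak minimum. It is a weak minimum in B by Lemma~\ref{easy}. Every nontrivial multiplier of A$_L$ corresponds to a positive multiple of $\lambda$. So $w^0$ is normal, and (c) follows from Theorem~\ref{atoms}.

Take a cell $\Delta$ and $j\in I$. Both ends of $\Delta$ are jump times. So some $\chi$ equals $1$ near the graph of $u^0$ over $\Delta$ and $0$ near the closure of the rest of the graph. For the second function $Q$ in \eqref{family} and for $w$ near $w^0$,
\[
\Pi_Q(w)=\int_\Delta\rho\,(\Phi_j+g_j^2)\,dt,\qquad\Pi_Q(w^0)=0.
\]
By Lemma~\ref{generic}, we may apply Lemma~\ref{DM} with $M=-\e(\Phi_j+g_j^2)$. On $\Delta$ we have $M=0$, $M_u=0$ and $M_y=-\e\Phi_j'$ along $w^0$. Adding $\alpha\e1_\Delta dt$ to the $j$th measure gives a nontrivial multiplier of A$_L$, which we may normalize to be $\lambda$. Thus $\mu_j\ge\e\,dt$ on $\Delta$, which proves (b).

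The local maximum condition of Lemma~\ref{DM} gives $H_{uu}+2\e\,g_{ju}^\top g_{ju}\le0$ almost everywhere on $\Delta$, hence everywhere by continuity. This holds for each $j\in I$. If $\bar u^\top H_{uu}\bar u=0$, then $g_{ju}\bar u=0$ for all $j\in I$, and $H_{uu}\bar u=0$ by semidefiniteness. The nondegeneracy assumption gives $\bar u=0$. This proves (a).
\end{proof}

\begin{remark}
For a scalar control, one constraint and a free right endpoint, the assumptions on $\Lambda$ and $H_{uu}$ hold whenever $\Lambda\ne\{0\}$. The first follows from Remark~\ref{unique}, and the second is void.
\end{remark}

\section{Examples}

\subsection{A Minimum with Atoms That Survives Perturbations}

Consider the problem with free endpoints
\[
\int_0^3(\ell(u)+x)\,dt\to\min,\qquad\dot x=u,\qquad x\ge0.
\]
Here $\ell$ is smooth, $\ell(u)=u^2/2$ for $|u|\le1/4$, and $\ell(u)=u^2/2-2|u|+1/2$ for $|u|\ge1/2$. On the intervals $[0,1]$, $[1,2]$, $[2,3]$ take respectively
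\[
u^0=(t-2,\ 0,\ t-1),\qquad\psi=(t,\ 0,\ t-3),
\]
with $x^0=0$ on $[1,2]$. Then $H=\psi u-\ell(u)-x$ satisfies $H=0$, $H_u=0$ and $H_{uu}=-1$ along the process. The adjoint equation $d\psi=dt-d\mu$ gives
\[
d\mu=1_{[1,2]}\,dt+\delta_1+\delta_2.
\]
This multiplier is strict, and it is unique up to a factor by Remark~\ref{unique}.

In problem B the middle arc costs nothing. Let the last arc have length $h$ close to $1$, and let $r$ be the time remaining to its end. Its cost is
\[
\int_0^h(\ell(u)+ru)\,dr\ \ge\ \phi(h):=\frac12\int_0^h\big(1-(2-r)^2\big)\,dr,
\]
with equality for $u=2-r$. The first arc is symmetric. Since $\phi'(1)=0$ and $\phi''(1)=1$, the process is a weak minimum in B. By Theorem~\ref{equiv} it is an extended weak minimum in A.

Now add a running cost that is small in $C^3$ near the process. On an outer arc of fixed length the unperturbed second variation is $\int\bar u^2dt$. So the implicit function theorem gives a local minimizer on that arc, depending smoothly on the length. The resulting cost in B is a $C^2$-small perturbation of $\phi(h_1)+\phi(h_2)$, and it has a local minimum near $(1,1)$. Transversality and (a)--(c) persist, so Theorem~\ref{equiv} applies again. Thus extended weak minima with two atoms exist for all $L$ in a nonempty open subset of $\mathcal L$.

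\subsection{Conditions (a) and (c) Cannot Be Omitted}

In the preceding example, replace $\ell$ by $-u^2/2$ for $|u|\le1/4$. Problem B and the measure do not change. But now $H_{uu}=1$ on $[1,2]$, so by Lemma~\ref{DM} there is no extended weak minimum. Thus even strictly positive density and atoms do not by themselves make the two problems equivalent.

Return to the original $\ell$. Add a state $\zeta$ with $\dot\zeta=0$ and free endpoints, and add $(\zeta-1)\Pi$ to the cost, where
\[
\Pi=x(0)+x(3)-\int_0^3\chi(u)\,|u|\,dt.
\]
Here $\chi$ is smooth, equals $0$ for $|u|\le1/4$ and equals $1$ for $|u|\ge1/2$. For representations near the reference process, $\Pi=x(1)+x(2)$. So $\Pi$ vanishes in problem B, and $(x^0,\zeta)$ is a weak minimum in B for every $\zeta$, with the same cost. Both of its atoms equal $\zeta$.

At $\zeta=0$, conditions (a) and (b) hold and the measure is non-negative. For $\zeta<0$ the atoms are negative, so there are admissible processes of smaller cost arbitrarily close to $(x^0,\zeta)$. Letting $\zeta\to0-$, we see that $(x^0,0)$ is not an extended weak minimum.

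\section{State Constraints of Higher Order}

Let $k=1$, and write $\Phi=\Phi_1$, $Z=Z_1$. Put $\Phi^{(0)}=\Phi$ and $\Phi^{(i+1)}=\Phi^{(i)}_yf$. Suppose that $\Phi^{(1)},\dots,\Phi^{(q-1)}$ do not depend on $u$. We call a process with a regulated control \emph{regular of order $q$} if $Z\subset(0,T)$ and
\[
\varphi(u^0(t\pm))<0,\qquad\Phi^{(q)}_u(y^0(t),u^0(t\pm))\ne0\qquad\text{for all }t\in Z.
\]

\begin{theorem}\label{higher}
Let $L\in\mathcal G$ and $q\ge2$, and let the right endpoint be free. If an extended weak minimum in A$_L$ is regular of order $q$, then its control has no jump at any contact time. In particular, it cannot enter or leave a boundary arc with a nonzero one-sided $q$th derivative of $\Phi(y^0(t))$.
\end{theorem}

\begin{proof}
The set $Z$ is compact. So it is covered by finitely many disjoint open intervals, with ends outside $Z$, on which $\varphi(u^0)<0$ and $|\Phi^{(q)}_u|$ has a positive lower bound. For a solution of $\dot{\bar y}=f_y\bar y+f_u\bar u$ we have
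\[
\frac{d^i}{dt^i}(\Phi'\bar y)=\Phi^{(i)}_y\bar y\quad(i<q),\qquad\frac{d^q}{dt^q}(\Phi'\bar y)=\Phi^{(q)}_y\bar y+\Phi^{(q)}_u\bar u.
\]
Let $\varkappa(t)$ be any smooth function. We construct a solution with $\bar y(0)=0$, with $\bar u=0$ outside these intervals, and with $\Phi'\bar y=\varkappa$ near $Z$. On each interval in turn, choose a smooth function that equals $\varkappa$ near $Z$ and has at the left end the derivatives of orders below $q$ already reached by $\Phi'\bar y$. Then prescribe its $q$th derivative by a feedback $\bar u$ proportional to $(\Phi^{(q)}_u)^\top$.

Suppose that $\tau\in Z$ is a jump time. The $C^1$ function $\Phi(y^0(t))$ has a minimum at $\tau$, so $\Phi^{(1)}(y^0(\tau))=0$. By Lemma~\ref{read}, $w^0$ locally minimizes $J_L+s\,\theta(\tau)\Phi^{(1)}(y(\tau))$ for $s=0$ and for some $s=\e>0$. Take the collections given by Lemma~\ref{DM}. Integrating $d(\psi\bar y)$ and using $\psi f_u\bar u=0$, we get
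\[
\alpha^s\big(J_L'(w^0)\bar w+s\tau\dot\varkappa(\tau)\big)=\int\varkappa\,d\mu^s,\qquad s=0,\e,
\]
where $\bar w=(\bar y,\bar u)$.

If $\alpha^s=0$, the choice $\varkappa=1$ gives $\mu^s=0$. Then $\psi=0$ and $\beta=0$ because the right endpoint is free, contrary to nontriviality. So we may take $\alpha^s=1$. Subtracting the two equalities gives
\[
\e\tau\,\dot\varkappa(\tau)=\int\varkappa\,d(\mu^\e-\mu^0)\qquad\text{for all smooth }\varkappa.
\]
The right side is bounded by a constant times $\|\varkappa\|_\infty$, and the left side is not. This is a contradiction.

Finally, $\Phi^{(q)}$ vanishes along a boundary arc. So a nonzero outer limit at an end of the arc would require a jump of the control.
\end{proof}

\section{Conclusions}

For the regular trajectories of Sec.~\ref{ref}, Gamkrelidze's problem is locally equivalent to the problem with state constraints whenever all its nonzero multipliers are strict. Strictness consists of three pointwise inequalities, on the Legendre form, the density and the atoms.

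For a generic running cost, the inequality on the atoms holds for some multiplier at every normal extended weak minimum with a regulated control. At regular interior contact times, the atoms of that multiplier are exactly the jumps of the control. For one regular constraint of higher order and a free right endpoint, such jumps generically do not occur.

The equivalence theorem does not cover tangential touch points, constraints of higher order, or boundary arcs with a degenerate Legendre form. The generic results do not cover controls without one-sided limits.

\end{document}
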